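# Bandits and Semi-Rings: The Message Size of Symmetric UCB Maximisation in Decentralised Coordination

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Agents that learn their interactions online can coordinate by maximising an upper confidence bound (UCB) on their global utility. The HEIST algorithm does this with the generalised distributive law (GDL) over a special semi-ring, at the price of large messages. We ask how small the messages can be made, on acyclic factor graphs with $m$ functions, if the exploration term may be overestimated by a factor $\beta\ge1+\varepsilon$, for fixed $\varepsilon>0$. We consider symmetric methods, which use the statistics of a local assignment but not its position in the graph. For a single time step and worst-case statistics, the answer is

$$\min\{(m/\beta^2)^{2/3},\ m/\beta^4\}$$

bits per message entry for $\beta\le m^{1/4}$, up to factors polylogarithmic in $m$ and in the range of the statistics. We attain this with FENCE, an instance of the GDL built from Farey fractions. When the range is at least a fixed polynomial in $m$, we prove two matching lower bounds on chains of binary variables. One covers every commutative semi-ring, provided that the method is correct on all acyclic graphs with $m$ functions. The other covers every randomised, interactive protocol that maximises a symmetric index. For these methods, a constant factor therefore costs about $m^{2/3}$ bits, and polylogarithmic messages require $\beta$ to be about $m^{1/4}$.

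**Categories and Subject Descriptors:** I.2.11 [Distributed Artificial Intelligence]: Multiagent Systems

**General Terms:** Algorithms, Theory

**Keywords:** Coordination, Multi-Armed Bandits, Semi-Rings, Communication Complexity

## 1. INTRODUCTION

Sensor networks and robot teams often have to discover the value of their interactions after deployment, while communicating over links of low bandwidth. Stranders et al. [17] model this as a MAB–DCOP: a distributed constraint optimisation problem whose $m$ local utility functions are multi-armed bandits. Their algorithm, HEIST, repeatedly takes the joint action with the highest UCB. Indices of the same form were later analysed for combinatorial semi-bandits [7, 9] and coordination graphs [4].

This UCB is a sum of sample means plus the square root of a sum of variance terms, so it does not split into local parts. HEIST handles the square root by designing a semi-ring of sets of tuples and running the GDL [2] over it. Its authors report that this needs more communication than max-sum, and name the reduction of that overhead as future work. The natural next step is to look for a better semi-ring, or for a nearby index that is cheaper to maximise.

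Earlier work does not say how far this step can go. Semi-rings of Pareto frontiers [6, 10] are exact, but their elements can be exponentially large, and exact maximisation of such objectives is NP-hard [3]. Good regret only requires the exploration term to be approximated within a factor [15, 8]. This permits rounding the tuples, as in approximation schemes for constrained shortest paths [11, 8], but the resulting tables still have at least of the order of $m$ entries. One can instead sketch intermediate results, although the sketched operations need not form a semi-ring [1]. Lower bounds for dynamic programming count the operations in a fixed semi-ring [13]. We know of no bound on message size that ranges over all semi-rings or all indices.

Here we determine the trade off between message size and approximation for both classes. Write

$$S(m,\beta)=\min\{(m/\beta^2)^{2/3},\ m/\beta^4\}. \tag{1}$$

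Our results concern one time step and worst-case tables of statistics on acyclic factor graphs. Ignoring logarithmic factors, they are as follows:

- We construct FENCE, an instance of the GDL that overestimates the exploration term by at most a factor $\beta\ge1+\varepsilon$, with $1+S(m,\beta)$ bits per message entry. For constant $\beta$, this improves the linear size given by rounding to $m^{2/3}$.
- We prove that no symmetric index of this accuracy can be maximised with fewer than $S(m,\beta)$ bits per link, even with randomisation and any number of rounds.
- We prove the same bound for every commutative semi-ring, provided that all functions encode their statistics in the same way and the method is correct on all acyclic factor graphs with $m$ functions.

Both lower bounds require the variance terms to range over a polynomially large interval. The exponent $2/3$ comes from lattice geometry: we borrow Jarník's idea [12] of a convex polygon with one edge in every short rational direction.

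Section 2 reviews the background and Section 3 states the problem. Section 4 presents FENCE and the main results, and Section 5 assesses their consequences and limits. Section 6 concludes. All proofs are in the Appendix.

## 2. PRELIMINARIES

### 2.1 The GDL

A factor graph links variables $x_i$, with finite domains, to the functions $U_1,\dots,U_m$ that depend on them. Our factor graphs are connected and acyclic. A *chain* has variables $x_0,\dots,x_m$ and functions $U_j(x_{j-1},x_j)$. It is *binary* if every domain is $\{0,1\}$.

A *commutative semi-ring* $\langle R,\oplus,\otimes\rangle$ has two associative and commutative operations with identities, and $\otimes$ distributes over $\oplus$. It is *idempotent* if $a\oplus a=a$ for all $a$. When the functions take values in $R$, the GDL passes messages along the edges. A message has one *entry* for each value of the variable on its edge.

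**THEOREM 1 ([2]).** *On an acyclic factor graph, each entry of a converged GDL message is the $\oplus$-sum, over assignments to the other variables on the sender's side, of the $\otimes$-product of the functions on that side. Each variable obtains the marginal*

$$Z_i(x_i)=\bigoplus_{X\setminus x_i}\ \bigotimes_{j=1}^m U_j(\mathbf x_j).$$

### 2.2 Optimism in MAB–DCOPs

Let utilities lie in $[0,1]$. At time $t$, HEIST attaches a tuple $(\hat\mu,v)$ to each local assignment, where $\hat\mu$ is the mean of its $n$ samples and $v=2\ln t/n$. A joint assignment $X$ selects one tuple from each function. Let $\hat\mu(X)$ and $v(X)$ be the sums of their coordinates, and define

$$V_\beta(X)=\hat\mu(X)+\beta\sqrt{v(X)}. \tag{2}$$

The objective of HEIST is $V_1$. We call $X$ *$\beta$-optimistic* if $V_\beta(X)\ge\max_YV_1(Y)$.

Cuvelier et al. [8, Section 4.3] show that this relaxation is enough for learning. Suppose that the local utilities are independent, and take $v=(\ln t+4m\ln\ln t)/(2n)$. Then playing a $\beta$-optimistic assignment at every step gives regret

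$$O\big(\beta^2 d\,(\ln m)^2\ln T/\Delta_{\min}\big)\quad\text{as }T\to\infty, \tag{3}$$

where $d$ is the number of local assignments and $\Delta_{\min}$ is the smallest positive gap.

### 2.3 Set Disjointness

Two parties each hold a subset of $\{1,\dots,r\}$. To decide with probability at least $2/3$ whether the subsets intersect, they must exchange $\Omega(r)$ bits in the worst case. This holds even with shared randomness and unlimited rounds [14, 16].

## 3. SYMMETRIC UCB MAXIMISATION

Fix $m\ge2$ and a range $L\ge2$.

**DEFINITION 1.** *An* instance *is an acyclic factor graph with $m$ functions, in which every local assignment carries a tuple $(\hat\mu,v)\in[0,1]\times[1/L,L]$.*

At time $t$, HEIST faces an instance with $L=t$. We generalise its approach in two directions. The first changes the objective.

**DEFINITION 2.** *A* $\beta$-index *is a real function $J(X)$ that depends only on the multiset of the $m$ tuples selected by $X$, and satisfies $V_1\le J\le V_\beta$.*

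Every maximiser of a $\beta$-index is $\beta$-optimistic. The objective of HEIST is a $1$-index. The sum of local UCBs, which is the max-sum benchmark in [17], is a $\sqrt m$-index. An index need not be monotone or continuous, or a function of $\hat\mu(X)$ and $v(X)$.

The second direction changes the semi-ring.

**DEFINITION 3.** *A* $\beta$-scheme *consists of a commutative semi-ring $R$, a map $\phi$ from tuples to $R$, and a decision rule. These may depend only on $m$, $L$ and $\beta$. For every instance and variable $x_i$, the rule receives the marginal $Z_i(\cdot)$ of the tables encoded by $\phi$. It must return a value of $x_i$ that extends to a $\beta$-optimistic joint assignment.*

A scheme need not maximise any index, and its semi-ring need not be ordered or finite. Both definitions are *symmetric*: a tuple is treated in the same way wherever it occurs.

**EXAMPLE 1.** *Ignore shifts and scaling. Suppose that one half of a chain offers the totals $(\hat\mu,v)=(-s,4rs)$ for $s\in E$, and the other offers $(-s',4rs')$ for $s'\in E'$. The UCB is $r-(\sqrt r-\sqrt{s+s'})^2$. Maximising it reveals whether $s+s'=r$ is possible, which is an instance of set disjointness.*

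The example works because a line touches a level curve of the UCB at a single point. An approximate index can defeat it by having a flat piece in that direction. The question is how many directions can be flattened at once.

## 4. THE FENCE ALGORITHM

FENCE rounds the tuples to pairs of integers, and replaces the square root by a maximum of ramps of the form

$$g_0(z)=H\min(z-W,0),$$

where $H$ and $W$ are positive integers. A ramp has a corner, which lines of many slopes touch at a single point. FENCE therefore smooths the corner.

For a positive integer $\ell$, list the fractions in $[0,H]$ with denominator at most $\ell$ as $0=f_0<f_1<\dots<f_\Phi=H$. Note that $\Phi\le H\ell^2$. The *Farey ramp* $g$ is the continuous concave function that:

- is zero on $[W,\infty)$;
- has slope $f_i$ on $[W-i\ell,\,W-(i-1)\ell]$ for $1\le i\le\Phi$;
- has slope $H$ further to the left.

The slopes of $g$ and $g_0$ differ by at most $H$, on an interval of length at most $\Phi\ell$. Hence

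$$g_0\le g\le g_0+H^2\ell^3. \tag{4}$$

**DEFINITION 4.** *Let $g$ be a ramp or a Farey ramp. The* envelope *of a finite set $A$ of pairs of non-negative integers is*

$$\mathrm{env}_A(z)=\max_{(a,s)\in A}\big(a+\lfloor g(s+z)\rfloor\big),\qquad z=0,1,2,\dots$$

*The* envelope semi-ring *consists of such sets, with two sets identified when their envelopes agree. Its $\oplus$ is union, and its $\otimes$ forms all pairwise sums. The identities are $\emptyset$ and $\{(0,0)\}$.*

The operations are well defined, because

$$\mathrm{env}_{A\oplus B}=\max(\mathrm{env}_A,\mathrm{env}_B),\qquad \mathrm{env}_{A\otimes B}(z)=\max_{(a,s)\in B}\big(a+\mathrm{env}_A(s+z)\big).$$

Consequently, a pair that does not affect the envelope can be deleted, and no error accumulates however often this is done.

**EXAMPLE 2.** *Let $H=1$, $W=8$ and $A=\{(2,0),(1,2),(0,4)\}$. With the plain ramp, $(1,2)$ is needed at $z=6$. With the Farey ramp for $\ell=2$, its values at $z=0,\dots,8$ are $-4,-3,-2,-1,0,0,1,1,1$. The other two pairs already give $-3,-2,-1,-1,0,0,1,1,2$, so $(1,2)$ is deleted.*

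The following lemma shows that few pairs ever survive.

**LEMMA 1.** *If no pair can be deleted from $A$ without changing its envelope, then $|A|\le W+1$. For a Farey ramp, also $|A|\le2+\Phi+6W/\ell$.*

For constant $\beta$ we take $H=1$, $W=\Theta(m)$ and $\ell=\lfloor m^{1/3}\rfloor$. The smoothing error (4) is then at most $m$, the same as the error from rounding $m$ tuples, and only $O(m^{2/3})$ pairs survive. For larger $\beta$, ramps of width about $m/\beta^4$ suffice.

The semi-ring of FENCE is a product of *components*, each an envelope semi-ring or a max-sum semi-ring, which cover the possible scales of $v(X)$. Each component has a real *read-out*, and the read-out of the product is the largest of these. The Appendix lists the components.

**Algorithm 1** FENCE, for one time step.

1. Each function encodes its tuples in every component.
2. Run the GDL. After each operation, delete pairs one at a time for as long as the envelope is unchanged.
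3. A root variable selects the value, component and stored pair with the largest read-out.
4. Moving away from the root, each vertex tells its children which values and stored pairs produced its selected pair.

**THEOREM 2 (MAIN RESULT 1).** *Let $0<\varepsilon\le1$ and $\beta\ge1+\varepsilon$. There is a $\beta$-index $J$ such that, on every instance, the read-out of $Z_i(x_i)$ is $\max_{X\setminus x_i}J(X)$ and Algorithm 1 returns a maximiser of $J$. In particular, FENCE is an idempotent $\beta$-scheme. Every message entry occupies at most*

$$\big(1+S(m,\beta)\big)\cdot\mathrm{poly}\big(1/\varepsilon,\ln(mL)\big)\ \text{ bits.}$$

No other index does substantially better, whatever method is used to maximise it. In a *protocol*, each variable has its own agent, which must output that variable's value. Each table is initially known to one agent in its scope. Agents are linked when they share a function, and they may use shared randomness and any number of rounds. Below, $c$ and $C$ are positive absolute constants.

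**THEOREM 3 (MAIN RESULT 2).** *Let $\beta\ge1$ and $L\ge9m^3$, and let $J$ be any $\beta$-index. Suppose that a protocol outputs a maximiser of $J$ with probability at least $2/3$ on every binary chain instance. Then, in the worst case, the number of bits it sends over one link is at least*

$$c\,S(m,\beta)/\ln^6(2\beta)-C. \tag{5}$$

The same limit applies to semi-rings.

**THEOREM 4 (MAIN RESULT 3).** *Let $\beta\ge1$ and $L\ge9m^3$. For every $\beta$-scheme and every binary encoding of its message entries, some entry on a binary chain instance has length at least (5). If the semi-ring is idempotent, this holds even when the scheme need only be correct for domain sizes up to a bound that depends on $\beta$ alone.*

For constant $\beta$, the idea behind both lower bounds is a count of directions. Any level set of an approximate UCB has a convex bend. There are about $\ell^2$ relevant directions with denominator at most $\ell$, and their flat pieces share a total length of $m$. Some direction therefore has a flat piece of length at most about $m/\ell^2$. With $\ell\approx m^{1/3}$, Example 1 can be recreated in that direction with steps of length $m^{1/3}$, and so with sets of size $m^{2/3}$.

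## 5. ANALYTICAL EVALUATION

The table shows the trade off, without logarithmic factors. The last column is the factor $\beta^2$ in the regret bound (3).

| Accuracy $\beta$ | Optimal bits per entry | Factor in (3) |
|---|---|---|
| any constant above 1 | $m^{2/3}$ | $O(1)$ |
| $m^{1/8}$ | $m^{1/2}$ | $m^{1/4}$ |
| $m^{1/4}$ | $1$ | $m^{1/2}$ |
| $m^{1/2}$ (sum of local UCBs) | $1$ | $m$ |

The two terms of (1) cross at $\beta=m^{1/8}$. The last two rows show that the sum of local UCBs is far from the best index with polylogarithmic messages.

The lower bounds have two limits. First, they concern the maximisation step on worst-case tables. They do not say that such tables arise in a typical run, and they are not lower bounds on regret. Second, they do not hold for arbitrary methods of finding an optimistic assignment. The standard merge-and-reduce technique [5] rounds according to position in the graph, and so falls outside Definitions 2 and 3.

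**PROPOSITION 1.** *For $0<\varepsilon\le1$, a protocol on binary chains can find a $(1+\varepsilon)$-optimistic assignment with $\mathrm{poly}(1/\varepsilon,\ln(mL))$ bits per link.*

On chains, the polynomial cost in Theorems 3 and 4 is thus the price of keeping a symmetric index or semi-ring, as HEIST does.

## 6. CONCLUSIONS AND FUTURE WORK

We determined, up to logarithmic factors, how far the worst-case messages of HEIST can be shortened by another symmetric index or semi-ring. For constant accuracy the limit is $m^{2/3}$ bits per entry, and it falls to polylogarithmic size at $\beta=m^{1/4}$. FENCE attains the whole curve.

Three questions remain. We do not know the optimal dependence on $\varepsilon$, or the trade off for objectives built from three or more sums. We also do not know whether Theorem 4 extends to non-idempotent semi-rings that are tuned to a fixed domain size.

## Appendix – Proofs

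### A. The upper bound

**PROOF OF LEMMA 1.** Each pair in $A$ is the unique maximiser in $\mathrm{env}_A(z)$ at some integer $z$. We may take $z\le W$, since every term is constant for $z\ge W$. Hence $r=|A|\le W+1$.

Now let $g$ be a Farey ramp and $r\ge3$. Order these points as $z_1<\dots<z_r$, let $(a_l,s_l)$ be the pair that wins at $z_l$, and put $g_l(z)=a_l+g(s_l+z)$. Since $e_l=\mathrm{env}_A(z_l)$ is an integer,

$$g_{l'}(z_l)<e_l\le g_l(z_l)\qquad(l'\ne l).$$

Let $\sigma_l=(e_{l+1}-e_l)/(z_{l+1}-z_l)$. This is strictly greater than the average slope of $g_l$ on $[z_l,z_{l+1}]$, and strictly less than that of $g_{l+1}$. In particular, $0<\sigma_l<H$.

Let $\mathrm{rk}:[0,H]\to[0,\Phi]$ be the piecewise linear function with $\mathrm{rk}(f_i)=i$. For $1<l<r$, put $d_l=z_{l+1}-z_{l-1}$. We claim that

$$\mathrm{rk}(\sigma_l)-\mathrm{rk}(\sigma_{l-1})\ge1-3d_l/\ell. \tag{6}$$

The open interval $(z_{l-1},z_{l+1})$ contains $\nu\le\lceil d_l/\ell\rceil$ breakpoints of $g_l$. The slopes of $g_l$ there lie in $[f_i,f_{i+\nu}]$ for some $i$. Therefore $\sigma_l>f_i$ and $\sigma_{l-1}<f_{i+\nu}$.

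- If $d_l\le\ell$, then $\nu\le1$, and both $\sigma_{l-1}$ and $\sigma_l$ have denominator at most $\ell$. Their ranks are integers, so $\mathrm{rk}(\sigma_l)\ge i+1$ and $\mathrm{rk}(\sigma_{l-1})\le i$.
- If $d_l>\ell$, the left side of (6) exceeds $-\nu\ge-2d_l/\ell\ge1-3d_l/\ell$.

This proves (6). Summing it and using $\sum_l d_l\le2W$ gives $\Phi\ge r-2-6W/\ell$. □

**PROOF OF THEOREM 2.** We first describe one type of component, and then choose the components.

*Ramp components.* Take a real $b>0$, positive integers $\kappa$ and $W\le\kappa m$, and a weight $s(v)$ with non-negative integer values. Put

$$H=\lceil\kappa m/W\rceil,\qquad\eta=2b/(HW),$$

so that $\kappa m\le HW\le2\kappa m$. If $H^2>m$, use the plain ramp. Otherwise, use the Farey ramp with $\ell=\lfloor(m/H^2)^{1/3}\rfloor$. Encode a tuple as $\{(\lceil\hat\mu/\eta\rceil,s(v))\}$, and let the read-out of $A$ be $\eta\,\mathrm{env}_A(0)+b$.

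Let $s(X)$ be the total weight of $X$. The rounding and (4) each add between $0$ and $m\eta\le2b/\kappa$. So the read-out of the product of the tuples of $X$, which we call its *score*, is

$$\hat\mu(X)+b\big(2\min\{s(X)/W,1\}-1\big)+\mathrm{err},\qquad0\le\mathrm{err}\le4b/\kappa. \tag{7}$$

For the Farey ramp, $\Phi\le H\ell^2\le m/(H\ell)\le W/\ell$. For either ramp, Lemma 1 thus bounds the number of stored pairs by

$$O\big(W\min\{1,(H^2/m)^{1/3}\}\big)=O\big(\min\{W,(\kappa^2mW)^{1/3}\}\big). \tag{8}$$

We now choose components such that, for every $X$, all scores are at most $V_\beta(X)$ and some score is at least $V_1(X)$. Let $\Lambda=\lfloor2\log_2L\rfloor+1$.

*Case 1: $\beta^2<16\Lambda$.* Let $\kappa=\lceil7/\varepsilon\rceil$ and $W=\kappa m$. For every $b=(1+1/\kappa)^h\sqrt{m/L}\le\sqrt{mL}$, with $h=0,1,\dots$, take a ramp component with $s(v)=\lceil Wv/b^2\rceil$, and add $b/\kappa$ to its read-out.

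Put $\tau=\sqrt{v(X)}/b$. Then $\tau^2\le s(X)/W\le\tau^2+1/\kappa$, so by (7) the score is at most

$$\hat\mu(X)+b\big(\min\{2\tau^2-1,1\}+\varepsilon\big)\le\hat\mu(X)+(1+\varepsilon)b\tau\le V_\beta(X).$$

The first inequality is clear for $\tau\ge1$. On $[0,1]$ it follows by convexity from the cases $\tau=0$ and $\tau=1$.

For some $b$ we have $1\le\tau\le1+1/\kappa$. That score is at least $\hat\mu(X)+b(1+1/\kappa)\ge V_1(X)$.

There are $O(\kappa\Lambda)$ components. By (8), each stores $O(\kappa m^{2/3})$ pairs, and $m^{2/3}\le\beta^4S(m,\beta)\le256\Lambda^2S(m,\beta)$.

*Case 2: $\beta^2\ge16\Lambda$.* Take one component for each $u=2^h/L$ with $0\le h<\Lambda$, and each $I\in\{1,2,4,\dots\}$ with $I\le m$. Let $s(v)$ be the indicator of $u\le v<2u$, and let $b=2\sqrt{\Lambda uI}$. Note that $v(X)\ge u\,s(X)$.

Given $X$, choose $u$ to maximise $u\,s(X)$, and choose $I$ with $I\le s(X)<2I$. Then $v(X)\le2\Lambda u\,s(X)\le b^2$. It therefore suffices that each score is always at most $V_\beta(X)$, and is at least $\hat\mu(X)+b$ when $s(X)\ge I$.

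If $I\ge16\Lambda m/\beta^2$, use max-sum on the values $\hat\mu+b\,s(v)/I$, rounded up to multiples of $1/\sqrt{mL}$. The read-out is the stored number. The lower bound on the score is immediate. For the upper bound, $s(X)\le m$ gives $b\,s(X)/I\le(\beta/2)\sqrt{u\,s(X)}$. The rounding adds at most $\sqrt{m/L}\le\sqrt{v(X)}\le(\beta/2)\sqrt{v(X)}$.

Otherwise, use a ramp component with $\kappa=4$ and $W=\lceil16\Lambda I/\beta^2\rceil\le I$. By (7), the lower bound holds, and the score is at most

$$\hat\mu(X)+2b\sqrt{s(X)/W}\le\hat\mu(X)+\beta\sqrt{u\,s(X)}\le V_\beta(X).$$

Here $W\le1+256\Lambda^2m/\beta^4$, so (8) is $O(\Lambda^2(1+S(m,\beta)))$.

*Conclusion.* Let $J(X)$ be the largest score of $X$. It is a $\beta$-index. Every read-out turns $\oplus$ into a maximum, so Theorem 1 gives the claim about $Z_i$. The decision rule selects a value with the largest read-out.

Every stored pair is the total of an actual partial assignment, and so is every stored max-sum number. Step 4 of Algorithm 1 thus recovers an assignment whose score is $\max J$. Finally, all stored integers have $O(\ln(mL/\varepsilon))$ bits, which gives the stated size. □

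### B. A lattice lemma

Both lower bounds use the following construction. Set

$$M=m-1,\qquad K=\lceil\log_2(72\beta^2)\rceil\ge7,\qquad k=\Big\lfloor\frac M{16K}\Big\rfloor,\qquad k'=\frac k{4K},$$

$$I_0=\frac k{64K^2},\qquad I_*=\frac{I_0}{(4K2^K)^2}.$$

If $I_*<1$, then $m=O(K^5\beta^4)$, and (5) is negative for suitable $c$ and $C$. So assume that $I_*\ge1$. Then

$$\beta^2\le I_0\le M/4,\qquad I_0=\Omega(m/K^3),\qquad I_*=\Omega\big(m/(K^5\beta^4)\big). \tag{9}$$

For $0\le h\le K$, put

$$I_h=\Big(\frac12-\frac1{4K}\Big)^hI_0,\qquad Y_h=3\beta\sqrt{I_0}\,2^{-h},\qquad\delta_h=Y_h/k.$$

Note that $\delta_h\le3I_0/k\le1$. With $\theta=1/(3m)$ and $v_0=\theta^2/m$, define the following *symbols*, for $1\le h\le K$:

$$\mathsf o=(\tfrac12,v_0),\quad\mathsf e=(\tfrac12,v_0+\theta^2),\quad\mathsf u_h=(\tfrac{1+\theta\delta_h}2,v_0),\quad\mathsf d_h=(\tfrac{1-\theta\delta_h}2,v_0),\quad\mathsf w=(0,v_0).$$

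These are valid tuples because $L\ge9m^3$. We write multisets of symbols as monomials. For a monomial of degree $m$, put $\bar V_\beta=(V_\beta-m/2)/\theta$.

The symbol $\mathsf w$ acts as a forbidden entry. A monomial of degree $m$ that contains it has $\hat\mu\le m/2-1/3$ and $\beta\sqrt v\le\beta\theta\sqrt{m+1}\le1/3$. Hence it has $\bar V_\beta\le0$.

A *point* is a monomial of degree $M$ of the form

$$a=\mathsf e^{\,i}\,\mathsf o^{\,M-8kK-i}\prod_{h=1}^K\mathsf d_h^{\,4k+j_h}\,\mathsf u_h^{\,4k-j_h}.$$

Its coordinates are the integers $i,j_1,\dots,j_K$, and its *depth* is $y=\sum_hj_h\delta_h$. Direct calculation gives

$$\bar V_\beta(\mathsf oa)=\beta\sqrt{i+1}-y,\qquad\bar V_1(\mathsf oa)=\sqrt{i+1}-y. \tag{10}$$

A monomial of degree $M$ is *low* if it contains $\mathsf w$, or if it is a point with $i\le I$ and $y\ge3\beta\sqrt I$ for some $I\in\{I_*,I_0\}$. Every low $a$ has $\bar V_\beta(\mathsf oa)\le0$.

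Let $a_{\rm hi}$ be the point with $i=\lfloor I_K\rfloor$, $j_K=k$ and all other $j_h=0$. Its depth is $Y_K$. The choice of $K$ gives $\sqrt{I_K}\ge2^{-(K+1)/2}\sqrt{I_0}\ge2Y_K$, and $Y_K=12K\beta\sqrt{I_*}>\beta$. Hence $\bar V_1(\mathsf oa_{\rm hi})>\beta$.

**LEMMA 2.** *Let $G$ be a set of monomials of degree $M$ that contains $a_{\rm hi}$ and no low monomial. There are monomials $\alpha,\omega$ of equal positive degree, a monomial $\mathsf c$, and an integer $r\ge\Omega(S(m,\beta)/K^6)-1$ such that, for all integers $|\xi|\le r$,*

$$\mathsf c\,\alpha^{r+\xi}\omega^{r-\xi}\in G\iff\xi=0.$$

**PROOF.** *Step 1: choosing a plane.* Call level $h$ *clear* if no point of $G$ has $|j_1|,\dots,|j_h|\le k$, $i\le I_h$ and $y\ge Y_h$. Level $0$ is clear, because such points are low. Level $K$ is not clear, because of $a_{\rm hi}$. Let $h\ge1$ be the first level that is not clear, and let the point $Q\in G$ witness this.

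Consider the plane of points that differ from $Q$ only in $i$ and $j_h$. Use coordinates $i$ and $z=y/\delta_h$, noting that $z-j_h$ is constant on the plane. Points of $G$ in this plane satisfy

$$z\ge2k\ \Rightarrow\ i>I_{h-1},\qquad\qquad z\ge k'\ \Rightarrow\ i>I_*. \tag{11}$$

The first implication holds because level $h-1$ is clear. The second holds because $z\ge k'$ gives $y\ge Y_K/(4K)=3\beta\sqrt{I_*}$, and $G$ has no low point. In particular, $Q$ has $k\le z<2k$.

*Step 2: choosing an interval of slopes.* Let $G'$ be the set of points of $G$ in the plane with $z<2k+k'$. Define

$$\Gamma(\sigma)=\max_{G'}\,(z-\sigma i),$$

and call the set of maximisers the *face* of $\sigma$. The function $\Gamma$ is convex, piecewise linear and non-increasing. The largest and smallest values of $i$ on a face are the negatives of the left and right derivatives of $\Gamma$.

At $\sigma_0=2k/I_{h-1}$, the point $Q$ gives $\Gamma(\sigma_0)\ge k-2kI_h/I_{h-1}=2k'$. By (11), $\Gamma(\sigma)<k'$ for large $\sigma$. Choose $\sigma_1>\sigma_0$ with $\Gamma(\sigma_1)=k'$. For $\sigma\in[\sigma_0,\sigma_1]$, every point of the face satisfies

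$$k'\le z<2k,\qquad\sigma i<2k,\qquad I_*<i<I_0. \tag{12}$$

Indeed, $z\ge\Gamma(\sigma)\ge k'$. If $z\ge2k$, then (11) would give $z-\sigma i<k'$. The other bounds follow from $\sigma i=z-\Gamma(\sigma)$, from $\sigma\ge\sigma_0$, and from (11).

The integral of $-\Gamma'$ over $[\sigma_0,\sigma_1]$ is at least $k'$. The range $(I_*,I_0)$ is covered by at most $\log_2(I_0/I_*)+1\le4K$ intervals $[N,2N)$ with $I_*\le N\le I_0$. For one of them, the slopes with $-\Gamma'\in[N,2N)$ contribute at least $k'/(4K)$ to the integral. Since $\Gamma'$ is monotone, there is an open subinterval of $[\sigma_0,\sigma_1]$ of length

$$\lambda=\frac{k'}{8KN}=\frac{2I_0}N\ge2$$

on which all faces have $i\in[N,2N)$.

*Step 3: choosing a direction with a short face.* Let $\ell=\lceil2(N/\lambda)^{1/3}\rceil$. At least half of the pairs in $\{1,\dots,\ell\}^2$ are coprime, because $\sum_{p\text{ prime}}p^{-2}<1/2$. So each half-open unit interval contains at least $\ell^2/4$ fractions with denominator at most $\ell$. Our interval contains at least $\lambda/2$ disjoint such unit intervals, and hence at least $\lambda\ell^2/8$ such fractions.

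The ranges of $i$ on the faces of distinct slopes have disjoint interiors. One of these fractions, $\sigma$, therefore has a face on which $i$ varies by at most $8N/(\lambda\ell^2)\le\ell$. Write $\sigma=p/q$ with $\ell<q\le2\ell$, not necessarily in lowest terms.

*Step 4: the progression.* Let $a^*$ be a point of this face, and put

$$\alpha=\mathsf e^q\mathsf d_h^p,\qquad\omega=\mathsf o^q\mathsf u_h^p,\qquad r=\Big\lfloor\frac N{16K\ell}\Big\rfloor.$$

Then $rq\le N$. Also $rp\le k'$, since (12) gives $p=\sigma q<4k\ell/N$.

In $a^*$, the exponent of $\mathsf e$ is at least $N$, and that of $\mathsf o$ is at least $M/2-I_0\ge N$. The $z$-coordinates of $a^*$ and $Q$ differ by less than $2k$, so $a^*$ has $|j_h|<3k$. Its exponents of $\mathsf d_h$ and $\mathsf u_h$ thus exceed $k$. Hence $\mathsf c=a^*/(\alpha\omega)^r$ is a monomial.

The monomial $\mathsf c\,\alpha^{r+\xi}\omega^{r-\xi}$ is the point obtained from $a^*$ by adding $\xi(q,p)$ to $(i,z)$. It has $z<2k+k'$ and the same value of $z-\sigma i$ as $a^*$. If it is in $G$, it is therefore on the face of $\sigma$. As $q>\ell$, this forces $\xi=0$.

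Finally, either $\ell=1$ or $\ell\le4(N/\lambda)^{1/3}$. Therefore

$$N/\ell\ge\tfrac14\min\{N,(N^2\lambda)^{1/3}\}\ge\tfrac14\min\{I_*,(I_*I_0)^{1/3}\}.$$

By (9), this is $\Omega(S(m,\beta)/K^5)$. □

**Encoding a set by a chain.** Given the output of Lemma 2, we may assume $r\ge2$, since otherwise (5) is trivial. Write $\alpha$ and $\omega$ as words of length $n=\deg\alpha$. For $E\subseteq\{1,\dots,r-1\}$, let $C_E$ be the binary chain with $rn$ functions whose $l$-th function has the following entries:

- at $(0,0)$, the $l$-th letter of the word $\alpha$ repeated $r$ times, provided that $l<rn$;
- at $(1,1)$, the $l$-th letter of the word $\omega$ repeated $r$ times, provided that $l>1$;
- at $(0,1)$, the same letter as at $(1,1)$, provided that $l=sn+1$ for some $s\in E$;
- $\mathsf w$ in all other cases.

An assignment avoids $\mathsf w$ exactly when it starts at $0$ and switches once to $1$, after $sn$ functions for some $s\in E$. Its monomial is then $\alpha^s\omega^{r-s}$.

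### C. The lower bounds

**PROOF OF THEOREM 3.** Let $G$ be the set of monomials $a$ of degree $M$ with $J(\mathsf oa)>m/2$. Since $V_1\le J\le V_\beta$, it contains $a_{\rm hi}$ and no low monomial. Apply Lemma 2.

Let Alice hold $E\subseteq\{1,\dots,r-1\}$ and Bob hold $E'\subseteq\{1,\dots,r-1\}$. Form a binary chain from three parts: $C_E$, then constant functions that spell out $\mathsf{oc}$, and then $C_{\{r-s':\,s'\in E'\}}$. It has $m$ functions. Alice simulates the agents of the first part, and Bob simulates the others. Their simulations communicate over a single link.

Assignments that use $\mathsf w$ have $J\le m/2$. The others have monomials $\mathsf{oc}\,\alpha^{r+s-s'}\omega^{r-s+s'}$ with $s\in E$ and $s'\in E'$. By Lemma 2, these have $J>m/2$ exactly when $s=s'$. So if the sets intersect, every maximiser selects a common element.

After running the protocol, Alice sends the element $s\in E$ that her agents selected, if there is one. Bob reports an intersection if $s\in E'$. This decides disjointness with probability at least $2/3$, using $O(\ln r)$ additional bits. By Section 2.3, the link carries $\Omega(r)-O(\ln r)$ bits in the worst case. Since $K=O(\ln(2\beta))$, this gives (5). □

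**PROOF OF THEOREM 4.** Consider non-zero polynomials in the symbols, with non-negative integer coefficients. Write $F\sim F'$ if they evaluate to the same element of $R$ under $\phi$. This relation is preserved by addition and multiplication.

Fix a homogeneous polynomial $P$ of degree $M$ that contains every low monomial, and only monomials $a$ with $\bar V_\beta(\mathsf oa)\le0$. Call a monomial *absorbed* if it occurs in a homogeneous polynomial $F$ of degree $M$ such that $F\sim\nu P$ for some integer $\nu\ge1$. Let $G$ be the set of monomials of degree $M$ that are not absorbed. Taking $F=P$ shows that $G$ contains no low monomial.

*Claim 1: $a_{\rm hi}\in G$.* Let $a_0$ be the point whose coordinates are all zero. By (10), $\bar V_1(\mathsf oa_0)=1$ and $\bar V_\beta(\mathsf oa_0)=\beta$.

For a homogeneous $F$ of degree $M$, build the following *test instance*. A hub variable has one value for each term of $F$, counted with multiplicity, and one special value for $a_0$. There are $M$ unary functions of the hub, which together spell out the monomial of its value. One more function joins the hub to a binary variable $x_1$. Its entry is $\mathsf o$ if $x_1=1$ and the hub is special, or if $x_1=0$ and the hub is not special. Its other entries are $\mathsf w$. By Theorem 1, the marginal of $x_1$ is the evaluation of

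$$Z_1(0)=\mathsf oF+\mathsf wa_0,\qquad Z_1(1)=\mathsf wF+\mathsf oa_0.$$

If $F$ contains $a_{\rm hi}$, then $\max\bar V_1>\beta$, while all assignments with $x_1=1$ have $\bar V_\beta\le\beta$. The rule must return $0$.

If $F=\nu P$, then $\max\bar V_1\ge1$, while all assignments with $x_1=0$ have $\bar V_\beta\le0$. The rule must return $1$.

If $a_{\rm hi}$ were absorbed, two such instances would have the same marginal, which is impossible.

*Claim 2: if $F\sim F'$ are homogeneous of degree $M$ and every monomial of $F$ is absorbed, then so is every monomial of $F'$.* Add up the witnessing relations for the terms of $F$, with multiplicity. This gives $F+F''\sim\nu P$ for some $\nu\ge1$, where $F''$ is zero or homogeneous of degree $M$. Then $F'+F''\sim\nu P$, which proves the claim.

Now apply Lemma 2 to $G$. Extend $C_E$ on the right to a binary chain with $m$ functions. Let $F_E$ be the polynomial of the entry at value $1$ of the message that reaches the last variable of $C_E$ from the left. By Theorem 1, its monomials without $\mathsf w$ are exactly the $\alpha^s\omega^{r-s}$ with $s\in E$.

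Suppose that $s\in E\setminus E'$, and let $\mathsf c'=\mathsf c\,\alpha^{r-s}\omega^s$. By Lemma 2, $\mathsf c'F_E$ contains a monomial of $G$. Every monomial of $\mathsf c'F_{E'}$ either contains $\mathsf w$ or has $\xi\ne0$, and so is absorbed. By Claim 2, $\mathsf c'F_E\not\sim\mathsf c'F_{E'}$, and hence $F_E\not\sim F_{E'}$. The entry thus takes $2^{r-1}$ distinct values, which gives (5).

*Bounded domains.* Suppose that $R$ is idempotent. Correctness of the scheme was used only in Claim 1. We choose $P$ so that this claim needs only small domains.

Split $[-4k,4k]$ into $64K2^K$ equal intervals. For $I\in\{I_*,I_0\}$, a *box* consists of the points with $i\le I$ and with each $j_h$ in a prescribed interval. A non-empty box is the set of monomials of a product of $M$ linear forms, each a single symbol, $\mathsf e+\mathsf o$, or $\mathsf d_h+\mathsf u_h$. Within a box, the depth varies by at most $8Y_0/(64K2^K)=\frac32\beta\sqrt{I_*}$.

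Keep the boxes that contain a point with $y\ge3\beta\sqrt I$. All their points have $y\ge\frac32\beta\sqrt I\ge\beta\sqrt{i+1}$. Let $P$ be the sum of their products and of $\mathsf w\,(\text{sum of all symbols})^{M-1}$. This is a valid choice of $P$, and it is a sum of at most $1+2(64K2^K)^K$ products.

If $a_{\rm hi}$ occurs in $F\sim\nu P$, idempotence gives $P+a_{\rm hi}\sim F+a_{\rm hi}\sim F\sim P$. It therefore suffices to build test instances for $P$ and $P+a_{\rm hi}$. Give the hub one value per product, besides the special value. Give each of the $M$ functions its own leaf variable with $2K+3$ values, which selects a symbol of the relevant linear form. Repeated terms are harmless by idempotence. The argument of Claim 1 applies unchanged, and all domain sizes depend only on $K$, and so only on $\beta$. □

### D. The asymmetric protocol

**PROOF OF PROPOSITION 1.** Round each mean up to a multiple of $\varepsilon/(2\sqrt{mL})$. This adds at most $(\varepsilon/2)\sqrt{v(X)}$ to $\hat\mu(X)$.

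Fix a balanced binary tree whose leaves are the functions in chain order, and let $\gamma=(1+\varepsilon)^{1/(1+\lceil\log_2m\rceil)}$. Define the rounded variance of a leaf as its $v$, and that of an inner node as the sum of its children's rounded variances, in both cases rounded up to a power of $\gamma$. At the root, this lies in $[v(X),(1+\varepsilon)v(X)]$. The rounded mean plus the square root of the rounded variance therefore lies between $V_1(X)$ and $V_{1+\varepsilon}(X)$. Any maximiser of this quantity is $(1+\varepsilon)$-optimistic.

For each node, tabulate the largest rounded mean for each rounded variance and each pair of values of its two end variables. A table occupies $\mathrm{poly}(1/\varepsilon,\ln(mL))$ bits, and is computed from the tables of the two children. Every prefix of the chain is a union of $O(\ln m)$ maximal nodes. Each agent forwards the tables of these nodes, merging siblings as they become complete. The last agent selects the best entry of the root table. A backward pass, which carries one selected entry per forwarded table, recovers the assignment. □
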